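# A One-Induction Proof of the P-Matrix Theorem for the Complementarity Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a real square matrix $M$ of order $n$, the complementarity problem

$$w=Mz+q,\qquad w\ge 0,\quad z\ge 0,\quad w^Tz=0$$

has exactly one solution for every $q\in R^n$ if and only if all principal minors of $M$ are positive. We prove this classical theorem by a single induction, which gives existence, uniqueness and the converse together. Each step replaces a pair of columns by one point of the segment joining them. The only facts assumed are that a determinant is linear in each column and that the theorem's analogue for linear equations holds. No sign reversal theorem, pivoting, optimization, perturbation or topology is used. The other results in the abstract of Murty's 1972 paper are then derived by short versions of known arguments.

## 1. INTRODUCTION

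**1.1.** Let $M$ be a real $n\times n$ matrix and let $q\in R^n$. We are concerned with the number $N(q)$ of pairs $(w;z)$ of vectors in $R^n$ such that

$$w=Mz+q,\qquad w\ge 0,\quad z\ge 0,\quad w^Tz=0. \tag{1}$$

A matrix whose principal minors are all positive is a *P-matrix*. The central result of Murty [10, Theorem 4.2 and Corollary 4.3] is that the following are equivalent:

(a) $M$ is a P-matrix.

(b) $N(q)=1$ for every $q\in R^n$.

(c) $N(q)\le 1$ for every $q\in R^n$.

The theorem goes back, in geometric form, to Samelson, Thrall and Wesler [15]. See also Ingleton [5].

**1.2.** The proof in [10], credited there to Gale, rests on two other theorems. Uniqueness and the converse come from the sign reversal theorem [3, 4], which says that $M$ is a P-matrix if and only if no $x\ne0$ has $x_i(Mx)_i\le 0$ for all $i$. Existence comes from the pivoting theory of Cottle and Dantzig [1]. The textbook proof [2, Theorem 3.3.7] retains sign reversal and obtains existence from quadratic programming.

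The shortest existence arguments known to us are combinatorial. One can prove that Murty's least-index method [11] terminates, as Rohn [14] does briefly. One can count the sign patterns of basic solutions, using the cube model of Stickney and Watson [16] and the bijection of Szabó and Welzl [17]. Or one can use induction on the order, comparing the subproblem with $z_n=0$ to the subproblem with $w_n=0$. Each of these arguments needs sign reversal, or properties of principal pivot transforms, to be established first. Each also leaves the converse to be proved separately.

**1.3.** We keep the familiar comparison of two subproblems, but regard them as the ends of a segment of problems and apply the induction hypothesis to the whole segment. The two ends supply two candidate solutions. Uniqueness for a suitable problem on the segment shows that exactly one solution results. The induction hypothesis thus does the work of the sign reversal theorem. Since the order of the matrices never changes, no Schur complements arise. The same calculation, read backwards, gives the converse. The whole argument is in Paragraph 3.1, and it uses no lemma.

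**1.4.** Several ingredients are old. The piecewise linear form of (1) is standard [2]. The theorem for two matrices, which carries our induction, is known [7, 15, 18]. The link between unique solvability, P-matrices and nonsingular convex combinations of rows or columns appears in Rohn [13] and in Johnson and Tsatsomeros [6]; see also [12, Theorem 2.1] and the survey [8]. Our contribution is only the arrangement described in 1.3, which to our knowledge is new. Murty [10] mentions an inductive proof in his dissertation, which we have not seen.

**1.5.** Sections 4 and 5 are complements. They treat the partition form of the theorem and the remaining statements in the abstract of [10], and no novelty is claimed for their methods. Theorems 4.8, 4.10, 7.10 and 8.12 of [10] are not treated.

## 2. NOTATION AND PRELIMINARIES

**2.1.** We write $A_{\cdot j}$ for column $j$ of a matrix $A$, and $I$ for the identity matrix. The segment joining two vectors $a,b$ is $[a,b]$. For $x\in R^n$, the vectors $x^+$ and $x^-$ have coordinates $\max(x_j,0)$ and $\max(-x_j,0)$.

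**2.2.** Two real $n\times n$ matrices $A,B$ define the map

$$F(x)=Ax^+-Bx^-. \tag{2}$$

Coordinate $j$ contributes $x_jA_{\cdot j}$ to $F(x)$ when $x_j\ge 0$, and $x_jB_{\cdot j}$ when $x_j\le 0$.

A *representative* of $F$ is a matrix whose $j$th column is $A_{\cdot j}$ or $B_{\cdot j}$, for each $j$. We call $F$ *coherent* if the determinants of its representatives are all positive or all negative. This is the column W-property of [18].

**2.3.** The nonnegative pairs $(w;z)$ with $w^Tz=0$ are exactly the pairs $(x^+;x^-)$, where $x=w-z$. So the solutions of (1) correspond one-to-one to those of

$$x^+-Mx^-=q. \tag{3}$$

The left side is the map (2) with $A=I$ and $B=M$. The determinants of its representatives are $\det I=1$ and the principal minors of $M$. Hence it is coherent if and only if $M$ is a P-matrix.

## 3. EXISTENCE AND UNIQUENESS OF THE SOLUTION

**3.1. THEOREM.** *For real $n\times n$ matrices $A,B$, the following properties of $F(x)=Ax^+-Bx^-$ are equivalent:* (a) *$F$ is coherent;* (b) *$F$ is bijective;* (c) *$F$ is injective.*

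*Proof.* We use induction on the number of columns in which $A$ and $B$ differ. If there are none, then $F(x)=Ax$, and each property says that $\det A\neq0$.

Otherwise fix $j$ such that $a=A_{\cdot j}$ and $b=B_{\cdot j}$ differ. For $c\in[a,b]$, replace both of these columns by $c$. The resulting map is

$$F_c(x)=G(x)+x_jc,$$

where $G(x)$ is the contribution to $F(x)$ of the coordinates other than $x_j$. By the induction hypothesis, the theorem holds for every $F_c$.

(a) ⇒ (b). A determinant is linear in column $j$, so every $F_c$ is coherent, and hence bijective. Given $q$, define $x$ and $y$ by $F_a(x)=q=F_b(y)$. The map $F$ agrees with $F_a$ where coordinate $j$ is nonnegative, and with $F_b$ where it is nonpositive. So the complete list of preimages of $q$ under $F$ is

$$x,\ \text{ provided } x_j\ge 0;\qquad y,\ \text{ provided } y_j\le 0 .$$

If $x_jy_j>0$, exactly one proviso holds. If $x_jy_j\le0$, then $x_j$ and $-y_j$ are both nonnegative or both nonpositive, so $x_ja-y_jb=(x_j-y_j)c$ for some $c\in[a,b]$. For this $c$,

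$$F_c(x)-F_c(y)=F_a(x)-F_b(y)=0 .$$

Thus $x=y$, and $x_jy_j\le0$ forces $x_j=y_j=0$. Both provisos then hold and give the same point. In either case $q$ has exactly one preimage.

(b) ⇒ (c) is immediate.

(c) ⇒ (a). Let $c=\theta a+(1-\theta)b$ with $0\le\theta\le1$. Suppose that $F_c(x)=F_c(y)$, with the points named so that $\delta=x_j-y_j\ge0$. Change the $j$th coordinates of $x$ and $y$ to $\theta\delta$ and $-(1-\theta)\delta$, obtaining $x'$ and $y'$. Then

$$F(x')-F(y')=G(x)-G(y)+\delta c=F_c(x)-F_c(y)=0,$$

so $x-y=x'-y'=0$. Thus every $F_c$ is injective, and hence coherent.

The determinant of each representative of $F_c$ is therefore an affine function of $\theta$ with no zero in $[0,1]$, and has the same sign at both ends. So the determinants belonging to $F_b$ share the common sign of those belonging to $F_a$. Together these are the determinants of all the representatives of $F$. ∎

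**3.2. COROLLARY (the P-matrix theorem).** *For a real $n\times n$ matrix $M$, the following are equivalent: $M$ is a P-matrix; problem* (1) *has exactly one solution for every $q\in R^n$; problem* (1) *has at most one solution for every $q\in R^n$.*

*Proof.* Take $A=I$ and $B=M$ in Theorem 3.1, and use 2.3. ∎

**3.3.** *Note.* The proof applies to all $q$ at once, including degenerate ones. It takes no limits and holds word for word over any ordered field.

**3.4.** *Example.* The two ends of the segment would not suffice by themselves. For $n=1$, $a=1$ and $b=-1$, both $F_a$ and $F_b$ are bijective, but $F(x)=|x|$ is not. The failure is detected at $c=0$.

## 4. PARTITIONS, AND PROBLEMS WITH A CONSTANT NUMBER OF SOLUTIONS

**4.1.** For $S\subseteq\{1,\dots,n\}$, let $C_S$ have $j$th column $-M_{\cdot j}$ if $j\in S$, and $I_{\cdot j}$ otherwise. The *complementary cone* $K_S$ is the closed set $\{C_Sy:y\ge0\}$. Cones are counted by their indices $S$. The solutions of (1) arise from the representations $q=C_Sy$ with $y\ge 0$, by putting $z_j=y_j$ for $j\in S$, $w_j=y_j$ for $j\notin S$, and the other variables equal to zero.

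As in [10], $M$ is *nondegenerate* if its principal minors are nonzero, that is, if every $C_S$ is nonsingular. A vector $q$ is *nondegenerate* if it lies in no proper subspace spanned by columns of $(I,-M)$. Such vectors are dense in $R^n$.

If $q$ is nondegenerate and $q=C_Sy$ with $y\ge0$, then $C_S$ is nonsingular and $y>0$. Consequently $N(q)$ is the number of cones containing $q$, and $N$ is constant near $q$.

**4.2. THEOREM** [10, 3.2]. *$N(q)$ is finite for every $q\in R^n$ if and only if $M$ is nondegenerate.*

*Proof.* A nonsingular $C_S$ contributes at most one solution. If $C_Sv=0$ with $v\ne0$, take any $y>0$. The vectors $y+tv$, for small $t$, give infinitely many solutions for $q=C_Sy$. ∎

**4.3. LEMMA.** *Let $M$ be nondegenerate but not a P-matrix. Then there are two complementary cones, differing only in the choice of the $j$th generator, such that $I_{\cdot j}$ and $-M_{\cdot j}$ lie strictly on the same side of the hyperplane $H$ spanned by the other $n-1$ generators. If $p$ is a strictly positive combination of those generators, then $p+\varepsilon I_{\cdot j}$ is interior to both cones for all small $\varepsilon>0$.*

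*Proof.* Pass from $I$ to a representative of (3) with negative determinant, changing one column at a time. At some step, say in column $j$, the determinant changes sign. So $I_{\cdot j}$ and $M_{\cdot j}$ lie on opposite sides of the span $H$ of the other columns. Thus $I_{\cdot j}=\lambda(-M_{\cdot j})+h$ with $\lambda>0$ and $h\in H$, which gives both assertions. ∎

**4.4. COROLLARY** [15; 10, 4.5]. *The $2^n$ complementary cones cover $R^n$ and have nonempty, pairwise disjoint interiors if and only if $M$ is a P-matrix.*

*Proof.* If $M$ is a P-matrix, the map in (3) is a bijection. It carries each orthant onto the corresponding cone by a nonsingular linear map, so the cones have the stated properties. Conversely, nonempty interiors make $M$ nondegenerate, and disjoint interiors then make it a P-matrix by Lemma 4.3. ∎

**4.5. THEOREM** [10, 7.2]. *If $N(q)$ has the same value for all $q\neq0$, then $M$ is a P-matrix and the value is one.*

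*Proof.* The value is finite by 4.1. Also $M\ne0$, since for $M=0$ we have $N(q)=1$ when $q>0$ and $N(q)=0$ when $q<0$. So no $C_S$ is zero, and in the proof of 4.2 we can choose $y>0$ with $C_Sy\ne0$. Hence $M$ is nondegenerate.

Suppose that $M$ is not a P-matrix. We use the crossing argument of [10, 7.5]. Take $j,H,p$ as in Lemma 4.3. Choose $p$ so that $H$ is the only proper subspace spanned by columns of $(I,-M)$ that contains it. This is possible because each of the finitely many others meets $H$ in a proper subspace of $H$. For small $\varepsilon>0$, the points $q^\pm=p\pm\varepsilon I_{\cdot j}$ are nondegenerate, and in particular nonzero.

A cone whose boundary misses $p$ contains both of $q^\pm$ or neither. If $p$ is on the boundary of a cone, it lies on a facet, and this facet spans $H$. Neither $I_{\cdot j}$ nor $-M_{\cdot j}$ is in $H$, so the facet omits the $j$th generator. The cone therefore lies on the same side of $H$ as $q^+$, and misses $q^-$.

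The two cones of Lemma 4.3 are of this second kind and contain $q^+$. Hence $N(q^+)\ge N(q^-)+2$, a contradiction. So $M$ is a P-matrix, and the value is one by Corollary 3.2. ∎

## 5. PARITY OF THE NUMBER OF SOLUTIONS, AND NONNEGATIVE MATRICES

**5.1.** The remaining results follow from a count of endpoints in the manner of Lemke [9]. We use the hypothesis $N(0)=1$, familiar from degree theory [2, Chapter 6]. It holds whenever $M$ is nondegenerate, so the next theorem includes [10, 6.2].

**5.2. THEOREM.** *If $N(0)=1$, then $N(q)$ has the same parity for all nondegenerate $q$.*

*Proof.* Let $q,q'$ be nondegenerate and put $q(t)=(1-t)q+tq'$. By 4.1 we may move $q'$ slightly, so that it lies in no subspace spanned by $q$ and at most $n-2$ columns of $(I,-M)$. Then no $q(t)$ with $0\le t\le1$ is a combination of at most $n-2$ columns. Consider the nonempty sets among

$$E_S=\{(y,t):\ C_Sy=q(t),\ \ y\ge0,\ \ 0\le t\le1\}.$$

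Each is bounded, since $C_Sy=0$ and $y\ge0$ imply $y=0$. If $E_S$ is nonempty, $C_S$ has rank at least $n-1$. When the rank is $n-1$, the column space contains some $q(t)$ but not $q$, so it does not contain $q'-q$. In either case the equations $C_Sy=q(t)$ define a line in $R^{n+1}$.

At any point of $E_S$, at most one of the defining inequalities is tight, and the variable concerned parametrizes the line. Indeed, if $t=0$ or $t=1$, then $C_S$ is nonsingular. If $y_j=0$, the other columns span a hyperplane containing $q(t)$ but not $q$, so together with $q'-q$ they form a basis. Thus $E_S$ is a segment with two distinct ends, and these are exactly its points with a tight inequality.

The total number of ends, over all $S$, is even. The ends with some $y_j=0$ are matched in pairs by adding $j$ to $S$ or removing it. The others have $t=0$ or $t=1$, and there are $N(q)+N(q')$ of them. ∎

**5.3. COROLLARY** [10, 5.2 and 8.2]. *Let $M=(m_{ij})$ have nonnegative entries. Then* (1) *is solvable for every $q\in R^n$ if and only if every $m_{jj}$ is positive. In that case $N(q)$ is odd for every nondegenerate $q$.*

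*Proof.* Suppose that the diagonal is positive. For $q\ge0$, a solution with $z_j>0$ would have $w_j\ge m_{jj}z_j>0$. So $z=0$ and $N(q)=1$. This applies to $q=0$ and to the nondegenerate $q>0$. By Theorem 5.2, $N(q)$ is odd for every nondegenerate $q$. The union of the complementary cones is therefore dense and, being closed, is all of $R^n$.

If $m_{jj}=0$, we use Gale's example from [10]: let $q_j=-1$ and $q_i=1$ for $i\ne j$. A solution would have $w_i>0$, and so $z_i=0$, for all $i\neq j$. This gives $w_j=-1$, which is impossible. ∎
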